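# When Consensus Can Replace Gold Tasks: A Sharp Regret Threshold for Task Recommendation in Large Crowds

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsourcing platform cannot see whether its workers' answers are correct. The usual remedy is to test workers on gold tasks, which earn nothing. We study task recommendation when the platform may also pass a task through several workers before delivering a label. A correct label earns $1$, a wrong one costs $\lambda>1$, and neither outcome is observed. Tasks are binary, come from $K$ categories and are in unlimited supply. Workers have unknown preferences and err independently, with unknown reliabilities in $[1-\bar p,\bar p]$ for a fixed $\bar p<1$. When the crowd size is a sufficiently large polynomial in the horizon $n$, we show that the minimax regret per worker has order

$$\sqrt{Kn}+\big((\lambda^*-\lambda)^+K\big)^{1/3}n^{2/3},\qquad \lambda^*=\frac{\bar p(2-\bar p)}{1-\bar p^2},$$

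uniformly over bounded $\lambda$ and $2\le K\le n$, with no logarithmic gap. Thus the rate of a bandit with observed rewards is attainable from $\lambda^*$ upward. In contrast, strategies that choose categories using only gold tasks and acceptances have worst-case regret of order at least $K^{1/3}n^{2/3}$ at every $\lambda$. The key is a structural property of optimal label fusion: above $\lambda^*$, every answer is overruled by the delivered label with probability bounded away from zero, whatever the composition of the crowd.

## 1 Introduction

A platform that has images labeled or documents screened by a crowd makes two kinds of decisions. It chooses which category of task to recommend to each worker. It also chooses how many answers a task should collect, and from whom, before a label is returned. Both decisions depend on the workers' preferences and reliabilities. Preferences are revealed when workers accept or reject tasks. Reliabilities are harder to learn, because nobody tells the platform whether a label was right.

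The fusion of answers is usually studied in the Dawid–Skene model [2]. Order-optimal budgets for a target accuracy were obtained in [3], [4] for workers who cannot be identified and reused. When reliabilities are known, [5] gives an asymptotically optimal way to route tasks among experts of limited capacity, and [6] develops adaptive sequential tests. Exactly optimal tests can be complicated and may use arbitrarily many sources [7].

Online assignment with unknown workers and capacity constraints is treated in [8], [9], where the payoff of each assignment is observed. Without such feedback, the standard device is the gold task, whose label is known in advance [10]. Kang and Tay [1] formulated task recommendation for one worker as a multi-armed bandit (MAB) in which only gold tasks reveal correctness and only ordinary tasks earn rewards. With a penalty on estimation variance, they obtained regret of order $\sqrt n$ on each fixed instance, and they proposed multiple workers as a future direction. In the worst case over instances, paying for observations is known to lead to regret of order $n^{2/3}$ [11], [12].

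With several workers, agreement also carries information. It is used in [13] to estimate reliabilities, in [14] to select labelers, in [15] to build debiased peer scores, and in [16] to choose among classes of workers. In these works, the overlap used for learning is either given in advance or bought in exploration steps. This leaves open whether the overlap that an optimal platform would choose anyway is enough for learning.

In this paper, we answer that question for large crowds, binary tasks and independent symmetric errors. The benchmark is the best adaptive strategy for recommendation, routing and fusion that knows all parameters. We prove the following.

- The minimax regret changes order at an explicit error penalty $\lambda^*$. We determine it up to constants on both sides of $\lambda^*$ and throughout the transition (Theorem 1).
- Strategies that choose categories from gold results and acceptances alone lose a polynomial factor above $\lambda^*$ (Theorem 2). These include the strategies of [1] run separately for each worker.
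- Above $\lambda^*$, optimal fusion overrules every answer with at least a constant probability (Theorem 3). This yields an order optimal strategy. If every worker accepts occasionally and is slightly better than chance in every category, it uses only $O(1)$ gold tasks per worker on average (Theorem 4).

The regret theorems assume at least $n^{53}$ workers. This exponent comes from crude coupling estimates, and the theorems should be read as large-market results, like those of [8].

Our formulation differs from [1] in two ways. (i) We model fusion explicitly instead of charging a variance penalty, so a poor estimate costs exactly the reward that it loses. (ii) Our bounds are uniform over instances. The exponents $1/2$ and $2/3$ are familiar from finite partial monitoring [17], where they correspond to the presence or absence of local observability. The new difficulty is to find where the boundary lies when the actions are sequential tests over an arbitrary crowd.

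Section 2 gives the model. Section 3 states the optimal order and proves the lower bounds. Section 4 constructs an order optimal strategy, and Section 5 concludes.

*Notations:* We write $x^+=\max\{x,0\}$, $\|\cdot\|$ for the $\ell_1$ norm, and $\delta_z$ for the unit mass at $z$. We let $m\oplus a=(m+a)/(1+ma)$. The letter $C$ denotes positive constants that depend only on the parameters $\bar\theta,\bar c$ below and may change from line to line.

## 2 System Model

There are $M$ workers and $K$ categories. Each category has an unlimited supply of tasks, whose labels are independent and uniform on $\{-1,1\}$. In each of $n$ time steps, the platform visits the workers in an adaptively chosen order and recommends at most one task to each. This may be a gold task, a new ordinary task, or an ordinary task already seen by others. No worker sees the same task twice.

Worker $j$ accepts a task from category $k$ with probability $q_{jk}\in[0,1]$. If he accepts, his answer is correct with probability $p_{jk}$. All these events are independent of one another and of the labels. Acceptances and answers are seen immediately.

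We call $\theta_{jk}=2p_{jk}-1$ the *skill*, and assume only that $|\theta_{jk}|\le\bar\theta=2\bar p-1\in(0,1)$. The *type* $z_{jk}=(q_{jk},q_{jk}\theta_{jk})$ lies in the convex set

$$\mathcal Z=\{(q,r):0\le q\le1,\ |r|\le\bar\theta q\}.$$

The platform may close any ordinary task it has recommended by delivering a guess $\hat X$ of its label $X$. It then earns the unobserved reward

$$\hat XX-c,\qquad 0<c<1 .$$

Undelivered tasks and gold tasks earn nothing. For $c=(\lambda-1)/(\lambda+1)$, this is the reward in the abstract multiplied by $2/(1+\lambda)$.

Let $\mathrm{OPT}$ be the supremum of the expected total reward over strategies that know all the types. The regret of a strategy is $\mathrm{OPT}$ minus its expected total reward. Let $R^*(n)$ be the infimum of the worst-case regret over strategies that know only $M,K,n,c$ and $\bar\theta$. Define

$$c^*=\frac{2\bar\theta}{3-\bar\theta^2},\qquad \kappa=(c^*-c)^+ .$$

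The value $c^*$ corresponds to $\lambda^*$, and $c^*\le\bar\theta$. We fix $\bar c\in(c^*,1)$ and assume throughout that

$$0<c\le\bar c,\qquad 2\le K\le n,\qquad n\ge n_0,\qquad M\ge n^{53},\tag{1}$$

where $n_0$ depends only on $\bar\theta$ and $\bar c$.

A strategy is *gold-based* if, at the start of each time step, it fixes each worker's category and whether his task is gold, using only its earlier such decisions, past acceptances, past gold results and independent randomness. Its routing of ordinary tasks and its fusion of answers are unrestricted.

## 3 Optimal Regret Order

**Theorem 1.** *Under (1),*

$$C^{-1}\psi\le \frac{R^*(n)}{M}\le C\psi,\qquad\text{where }\ \psi=\sqrt{Kn}+(\kappa K)^{1/3}n^{2/3}.$$

**Theorem 2.** *Under (1), every gold-based strategy has worst-case regret at least $C^{-1}MK^{1/3}n^{2/3}$.*

In this section we prove the lower bounds. The upper bound is Theorem 4.

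### 3.1 The Price of an Answer

The *state* $m$ of a task is the conditional mean of its label given its answers, computed with the true skills. An answer of skill $\theta$ equals $y\in\{-1,1\}$ with probability $(1+y\theta m)/2$ and moves the state to $m\oplus y\theta$. The state is a martingale. Define

$$T_\theta U(m)=\sum_{y=\pm1}\frac{1+y\theta m}{2}\,U(m\oplus y\theta).$$

We combine the convex value functions of sequential analysis [18] with shadow prices, as used for matching in [8]. Let $\mathcal U_c$ be the set of even convex functions on $[-1,1]$ with

$$U(0)=0,\qquad U(1)=1-c,\qquad U(m)\ge|m|-c .$$

These functions are $1$-Lipschitz and take values in $[0,1]$. Set

$$v_U(\theta)=\max_m\,(T_\theta U-U)(m),\qquad V_U(q,r)=q\,v_U(r/q),\qquad V_U(0,0)=0 .$$

**Lemma 1.** *Let $U\in\mathcal U_c$.*

*(a) $T_\theta U(m)$ is convex in $m$, and convex and $2$-Lipschitz in $\theta$. The function $v_U$ is even and convex, with $v_U(0)=0$. The function $V_U$ is $3$-Lipschitz, and $0\le V_U(q,r)\le\min\{1,2|r|\}$.*

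*(b) $v_U(\theta)\ge(1-c)^3\theta^2/8$.*

*(c) If $c\le c'<1$ and $U'\in\mathcal U_{c'}$, then some $U''\in\mathcal U_c$ satisfies $V_{U''}\le V_{U'}+c'-c$.*

*Proof.* (a) Write $U$ as a supremum of functions $\alpha+\beta m$ with $|\alpha|,|\beta|\le1$. Then

$$T_\theta U(m)=\tfrac12\sum_y\sup_{\alpha,\beta}\big[\alpha(1+y\theta m)+\beta(m+y\theta)\big].$$

This gives the claims on $T_\theta U$ and $v_U$, and shows that $v_U$ is $2$-Lipschitz with values in $[0,1]$. For $V_U$, use $q'|\theta-\theta'|\le|q-q'|+|q\theta-q'\theta'|$.

(b) Let $\theta\ne0$. From state $0$, collect answers of skill $\theta$ until $|m|\ge(1+c)/2$. Each answer raises $m^2$ in expectation by

$$\frac{\theta^2(1-m^2)^2}{1-\theta^2m^2}\ge\frac{\theta^2(1-c)^2}{4}.$$

The expected number of answers is therefore at most $4/(\theta^2(1-c)^2)$. Meanwhile $U$ rises by at least $(1-c)/2$.

(c) Take $U''(m)=\max\{U'(m),|m|-c\}$, which lies between $U'$ and $U'+c'-c$. ∎

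For a finite measure $\nu$ on $\mathcal Z$, let $F_c(\nu)=\inf_{U\in\mathcal U_c}\int V_U\,d\nu$. By Lemma 1, removing mass $a$ lowers $F_c$ by at most $a$, and moving mass $a$ by distance $d$ changes it by at most $3ad$. Also, $F_{c'}(\nu)\ge F_c(\nu)-(c'-c)\nu(\mathcal Z)$ for $c'\ge c$.

An *allocation* $x$ gives each worker $j$ a probability vector $(x_{jk})_k$. Put

$$\Phi(x;z)=\sum_kF_c\Big(\sum_jx_{jk}\delta_{z_{jk}}\Big),\qquad\Phi^*=\max_x\Phi(x;z)\le M .$$

**Lemma 2.** *For every strategy and all $U_1,\dots,U_K\in\mathcal U_c$,*

$$\mathbb E[\text{reward}]\le\mathbb E\sum_{\text{ordinary answers}}(T_\theta U_k-U_k)(m)\le\sum_{j,k}\mathbb E[N^o_{jk}]\,V_{U_k}(z_{jk}).\tag{2}$$

*Here $\theta$, $k$ and $m$ are the skill, category and preceding state of an answer, and $N^o_{jk}$ counts the ordinary category-$k$ tasks recommended to $j$. Moreover,*

$$n\Phi^*-CM\le\mathrm{OPT}\le n\Phi^* .\tag{3}$$

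*Proof.* A category-$k$ task with final state $m$ has conditional expected reward at most $(|m|-c)^+\le U_k(m)$. Telescoping from $U_k(0)=0$ gives (2). Taking infima over the $U_k$ gives the upper bound in (3). The lower bound in (3) is proved in Section 4.3, independently of the rest of this section. ∎

### 3.2 Lower Bounds

We use the change-of-measure method of [19]. Given two types $z^0,z^1$, draw $\sigma_1,\dots,\sigma_M$ independently. Each equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,K\}$. Worker $j$ has type $z^1$ in category $\sigma_j$ and type $z^0$ in all others.

Let $\mathbb P_{j,k}$ be the law given $\sigma_j=k$, and let $N_{jk}$ count all category-$k$ recommendations to $j$. A time step is a *miss* for $j$ if $\sigma_j\neq0$ and $j$ is not recommended a task from $\sigma_j$. Let $L_j$ count his misses.

**Lemma 3.** *Suppose that for each $k\ge1$, the Kullback–Leibler (KL) divergence from the law of $N_{jk}$ under $\mathbb P_{j,0}$ to its law under $\mathbb P_{j,k}$ is at most $D\,\mathbb E_{j,0}S_{jk}$, where $S_{jk}\ge0$. Put $S_j=\sum_kS_{jk}$. Then $\mathbb EL_j\ge n/8$ or $\mathbb ES_j\ge K/(16D)$.*

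*Proof.* We have $\mathbb E_{j,0}S_j\le2\mathbb ES_j$. Pinsker's and Jensen's inequalities give

$$\frac1K\sum_k\mathbb E_{j,k}N_{jk}\le\frac nK+n\sqrt{\frac{D\,\mathbb ES_j}{K}} .$$

If $\mathbb ES_j<K/(16D)$, this is at most $3n/4$, and hence $\mathbb EL_j\ge n/8$. ∎

*Proof of the lower bound in Theorem 1.* We treat the two terms of $\psi$ separately.

*The term $\sqrt{Kn}$.* Let both types have skill $\bar\theta$, with acceptance probabilities $1/2$ and $1/2+\Delta$, where $\Delta=\sqrt{K/n}/10$. By the chain rule, Lemma 3 applies with $S_{jk}=N_{jk}$ and $D=6\Delta^2$. Since $S_j\le n<K/(16D)$, we get $\mathbb EL_j\ge n/8$.

Let $v^*=\inf_Uv_U(\bar\theta)\ge C^{-1}$. Here $\Phi^*=v^*\sum_j\max_kq_{jk}$. By (2) and (3), the average regret is at least $M(v^*\Delta n/8-C)\ge C^{-1}M\sqrt{Kn}$.

*The term $(\kappa K)^{1/3}n^{2/3}$.* We may assume $\kappa^2\ge K/n$, as otherwise the first term is larger. Set

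$$\Delta=\tfrac18(\kappa K/n)^{1/3}\le\kappa/8,\qquad\theta_0=\bar\theta-\Delta .$$

Take $z^0=(1,\theta_0)$ and $z^1=(1,\bar\theta)$. Let $U\in\mathcal U_c$ be linear on $[0,\theta_0]$ and equal to $m-c$ on $[\theta_0,1]$. We claim that for $\theta\in\{\theta_0,\bar\theta\}$,

$$(T_\theta U-U)(m)\le\theta-c-\tfrac\kappa2|m| .\tag{4}$$

The left side is even, and convex on each of $[0,\theta_0]$ and $[\theta_0,1]$, so it suffices to check three points. At $0$ it equals $\theta-c$. At $1$ it is $0$, and $\theta-c\ge\kappa/2$. At $\theta_0$ it is at most $c(1-\theta_0^2)/2+2\Delta$, by direct calculation for $\theta=\theta_0$ and Lemma 1(a). Finally,

$$\theta-c-\frac{c(1-\theta_0^2)}2-2\Delta\ \ge\ \bar\theta-\frac{c(3-\bar\theta^2)}2-4\Delta\ \ge\ \kappa-4\Delta\ \ge\ \frac\kappa2 .$$

This proves (4).

Delivering single answers shows that $\mathrm{OPT}\ge n\sum_j(\max_k\theta_{jk}-c)$. Compare this with (2) and (4), one worker and time step at a time. An idle or gold step loses at least $\kappa/2\ge\kappa/4+\Delta$. An ordinary answer loses at least $\kappa|m|/2$, and a further $\Delta$ if it is a miss.

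Consecutive states $m,m'$ of a task satisfy $|m|+|m'|\ge|m'\oplus(-m)|\ge\theta_0$. So for a task with $i\ge2$ answers, the values $|m|$ preceding its answers sum to at least $\lfloor i/2\rfloor\theta_0\ge i\bar\theta/6$.

Let $S_{jk}$ count the category-$k$ answers of $j$ that are on gold tasks or on tasks receiving at least two answers. The average regret is then at least

$$\sum_j\mathbb E\Big[\Delta L_j+\frac{\kappa\bar\theta}{12}S_j\Big].\tag{5}$$

To bound the divergence, augment the record of the interaction by revealing a task's label just before its second answer. The strategy ignores this extra information. The first answer to an ordinary task is a fair coin under every instance. Hence $\mathbb P_{j,0}$ and $\mathbb P_{j,k}$, given the other workers' types, differ only at three kinds of category-$k$ events:

- a gold answer of $j$;
- an answer of $j$ to a task whose label has been revealed;
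- the revelation of the label of a task first answered by $j$.

There are $S_{jk}$ such events, and each contributes at most $D=\Delta^2/(1-\bar\theta^2)$. By Lemma 3, (5) is at least

$$C^{-1}M\min\{\Delta n,\ \kappa K/\Delta^2\}\ge C^{-1}M(\kappa K)^{1/3}n^{2/3}.\qquad∎$$

*Proof of Theorem 2.* Take $z^0=(1,\bar\theta-\Delta)$ and $z^1=(1,\bar\theta)$, now with $\Delta=\bar\theta(K/n)^{1/3}/2$. Let $\bar\nu=(\delta_{z^0}+\delta_{z^1})/2$.

Allocate worker $j$ to $\sigma_j$, or uniformly if $\sigma_j=0$. Binomial variance bounds give $\mathbb E\Phi^*\ge MF_c(\bar\nu)-2\sqrt{KM}$. Choose $U$ that attains $F_c(\bar\nu)$ to within $1/n$. Then (3) gives

$$\mathbb E\,\mathrm{OPT}\ge n\,\mathbb E\sum_j\max_kv_U(\theta_{jk})-CM .$$

By Lemma 1, $v_U(\bar\theta-\Delta)\ge C^{-1}$ and $v_U(\bar\theta)-v_U(\bar\theta-\Delta)\ge v_U(\bar\theta)\Delta/\bar\theta$. Let $S_{jk}$ now count gold tasks only. By (2), the average regret is at least

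$$C^{-1}\sum_j\mathbb E[\Delta L_j+S_j]-CM .$$

For a gold-based strategy, the categories are determined by acceptances, gold results and independent randomness. So Lemma 3 applies with this $S_{jk}$ and $D=\Delta^2/(1-\bar\theta^2)$, and the theorem follows. ∎

## 4 An Order Optimal Strategy

We first describe optimal fusion for sources of known skill and show that it checks every answer. We then use pools of workers as such sources, and finally learn the individual types.

### 4.1 Optimal Fusion Rules

Fix $\eta>0$ and let $\Lambda=\{\tanh(i\eta):i\in\mathbb Z\}$, which is closed under $\oplus$. Consider finitely many sources $b$. Source $b$ gives conditionally independent answers of skill $\vartheta_b\in\Lambda\cap(0,\bar\theta]$ and has supply $\nu_b>0$.

A *rule* starts at state $0$. At each state it either asks a source or delivers the sign of the state, with probabilities depending only on the state. Let $v_0=(1-c)^3\min_b\vartheta_b^2/8$.

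**Lemma 4.** *There exist a rule, a number $h>0$, prices $v_b\ge v_0$ and $U\in\mathcal U_c$ with the following properties.*

*(a) In expectation, one task uses $\nu_b/h$ answers from source $b$ and earns at least $F_c(\sum_b\nu_b\delta_{(1,\vartheta_b)})/h$.*

*(b) For each prior mean $m\in[-1,1]$, $U(m)$ is the supremum of expected reward minus prices paid, over all adaptive procedures with finite expected length under both labels. In particular, $T_{\vartheta_b}U-U\le v_b$.*

*(c) At a state $m$ that it visits, the rule asks $b$ only if $(T_{\vartheta_b}U-U)(m)=v_b$, and delivers only if $U(m)=|m|-c$.*

*Proof.* We use the occupation-measure linear program of constrained Markov decision processes [20]. Allow questions only in the finite set $\Lambda_0=\{m\in\Lambda:1-|m|\ge v_0\}$. Allow deliveries in $\Lambda_0$ and at the states one answer away from it.

The nonnegative variables are the number $h$ of tasks started at $0$, the numbers $\xi(m,b)$ of questions, and the numbers $\zeta(m)$ of deliveries. We maximize $\sum_m\zeta(m)(|m|-c)$, subject to conservation of expected flow at each state and $\sum_m\xi(m,b)\le\nu_b$.

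The program is feasible. It is bounded because deliveries at nonzero states number at most $\sum_b\nu_b$. By duality, its value is $\sum_bv_b\nu_b$ for some $v_b\ge0$ and some function $u$ with

$$u(0)\le0,\qquad u(m)\ge|m|-c,\qquad T_{\vartheta_b}u-u\le v_b\ \text{ on }\Lambda_0 .$$

The test in the proof of Lemma 1(b) asks only in $\Lambda_0$. Applying that argument to $u$ gives $v_b\ge v_0$. By complementary slackness, all supplies are used in full.

Let the rule act in proportion to the optimal flows. It stops in finite expected time, since each question in $\Lambda_0$ raises $\mathbb Em^2$ by at least a fixed amount. The flow equations therefore have a unique solution for this rule, namely $h$ times its expected counts. The value is positive, so $h>0$. The rule's expected reward equals its expected payment.

Define $U$ by the supremum in (b). It is convex as a supremum of affine functions, it is even, and $|m|-c\le U(m)\le1-c$. Prefixing one question to a procedure shows that $T_{\vartheta_b}U-U\le v_b$.

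Outside $\Lambda_0$, continuing is worth at most $1-c-v_0<|m|-c$. So in computing $U(0)$ we may restrict to procedures that ask only in $\Lambda_0$. The dual constraints then give $U(0)\le u(0)\le0$. Our rule has net value $0$, so $U(0)=0$ and $U\in\mathcal U_c$.

Since $v_U(\vartheta_b)\le v_b$, part (a) follows. Telescoping $U$ along the rule expresses its net value $0$ as minus the expected sum of the nonnegative slacks in (c). These slacks therefore vanish. ∎

By (c), the rule attains $U(m)$ from every state it visits, and it delivers only when $|m|\ge c$. At any moment its expected remaining payment is at most $1$. Hence it needs at most $1/v_0$ further answers in expectation.

### 4.2 Every Answer Can Be Overruled

An answer is *overruled* if the delivered label differs from it. Set

$$\rho_1=\min\Big\{\frac{c^*}2,\ \frac{1-\bar\theta^2}{32}\Big\},\qquad\rho_0=\frac{(1-\bar\theta)^2}{16}\rho_1 .$$

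**Theorem 3.** *Let $c^*<c\le\bar c$. Whenever the rule of Lemma 4 asks a source, the conditional probability that the answer will be overruled is at least $\rho_0$.*

The bound does not depend on the sources, their supplies, the state, or the distance from $c$ to $c^*$.

*Proof.* Suppose the rule asks a source of skill $\vartheta$ and price $v$ at state $m_0$. By reflection, assume $m_0\le0$. With probability at least $(1-\bar\theta)/2$ the answer is $+1$, and the state becomes $m_1=m_0\oplus\vartheta\le\vartheta$.

For a visited state $m$, let $\rho(m)$ be the probability of eventually delivering $-1$. It suffices to show that

$$\rho(m_1)\ge(1-\bar\theta)\rho_1/8 .\tag{6}$$

Let $W(m)=U(m)-(m-c)$. This function is convex and nonnegative with $W(1)=0$, so it is nonincreasing.

*Step 1: nonpositive states.* Let $m\le0$. The state is a bounded martingale that ends in $[-1,-c]\cup[c,1]$. Thus $0\ge c(1-\rho(m))-\rho(m)$, and $\rho(m)\ge c/2\ge\rho_1$. In particular, we may assume $m_1>0$.

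*Step 2: a steep slope forces reversals.* For a visited state $m\in[0,\bar\theta]$ and any $m'\in[m,1]$, we claim that

$$W(m)-W(m')\le\frac{4\rho(m)}{1-\bar\theta^2}\,(m'-m).\tag{7}$$

Regard the continuation of the rule from $m$ as a fixed procedure, and run it on a label of prior mean $m'$. Let

$$f(m')=\mathbb E_{m'}\big[(\hat X-1)X-\text{prices paid}\big].$$

This function is affine. By Lemma 4, $f\le W$ and $f(m)=W(m)\ge0$. Also,

$$f(-1)\le2\,\mathbb P(\hat X=-1\mid X=-1)\le\frac{4\rho(m)}{1-m}.$$

The slope of $f$ is therefore at least $-4\rho(m)/(1-m^2)$, which gives (7).

*Step 3: the option of a second opinion creates a steep slope.* Put $a=W(m_1)$. Since $|m_0|<\vartheta$, the absolute value of the state after the answer has mean $\vartheta$ and is always at least $m_1$. Lemma 4(c) and $U(m_0)\ge0$ give

$$v\le T_\vartheta U(m_0)\le\vartheta-c+a .$$

At any state $m$, Lemma 4(b) gives

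$$U(m)\ge T_\vartheta U(m)-v\ge\frac{m+\vartheta-c(1+\vartheta m)}2-v ,$$

where we used $U(m')\ge m'-c$ after the answer $+1$ and $U\ge0$ after the answer $-1$. Combining the two bounds yields

$$W(m)\ge\frac{c(3-\vartheta^2)-2\vartheta}2+\frac{1+c\vartheta}2(\vartheta-m)-a .$$

The first term is positive because $c>c^*\ge2\vartheta/(3-\vartheta^2)$. Hence

$$W(m)>\frac{m_1-m}2-a\qquad\text{for all }m\le m_1 .\tag{8}$$

Taking $m=m_1$ shows that $a>0$.

Call a state *low* if it is at most $\max\{0,m_1-8a\}$. If $0\le m\le m_1-8a$, then (8) gives $W(m)-W(m_1)\ge(m_1-m)/4$. By (7) and Step 1, every visited low state has $\rho(m)\ge\rho_1$.

*Step 4: a low state is reached with constant probability.* If $\rho(m_1)\ge\rho_1$, then (6) holds. Otherwise, (7) at $m_1$ and the monotonicity of $W$ show that $W>0$ at all states in $(0,m_1+8a]$. The rule does not deliver at these states.

Start from $m_1$ and stop at the first time $\tau$ when one of the following occurs:

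1. The state is low.
2. The state exceeds $m_1+8a$.
3. The rule has just chosen a source whose answer $-1$ would lower the state by at least $16a$.

In every case $m_\tau\ge m_1-24a$. If case 2 has probability $\pi$, optional stopping gives $0\ge8a\pi-24a(1-\pi)$, so $\pi\le3/4$. In case 3, the next answer leads to a low state with probability at least $(1-\bar\theta)/2$. A low state is thus reached with probability at least $(1-\bar\theta)/8$, and (6) follows. ∎

The next corollary turns overruling into feedback. Debiasing agreement with a reference answer appears in [15]. Here the reference is collected adaptively and depends on the answer being scored.

**Corollary 1.** *Let $c^*<c\le\bar c$. Suppose the rule asks $b$ at state $m$, but this one answer comes from a worker of arbitrary skill $\theta$. The rule proceeds as if it came from $b$. The probability that it is overruled is $\alpha-\beta\theta$, where $\alpha,\beta$ depend only on the rule and $(m,b)$, and $\beta\ge c^*\rho_0$. Consequently,*

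$$Y=\frac{\alpha-\mathbf 1\{\text{overruled}\}}{\beta}\tag{9}$$

*satisfies $\mathbb EY=\theta$ and $|Y|\le C$.*

*Proof.* Let $y$ be the answer and $\mathbb P_\theta$ the law of the continuation. Let $\mu$ be the final state computed from all answers except $y$. Summing the likelihood over the two labels gives

$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=1+\theta y\mu .$$

Let $E$ be the event that $y$ is overruled. The rule's final state is $\mu\oplus y\vartheta_b$, so on $E$ we have $y\mu\le(y\mu)\oplus\vartheta_b\le-c$. Thus

$$\alpha=\mathbb P_0(E),\qquad\beta=-\mathbb E_0[y\mu\mathbf 1_E]\ge c\alpha .$$

Finally, $\alpha\ge\mathbb P_{\vartheta_b}(E)\ge\rho_0$ by Theorem 3. ∎

### 4.3 Using Pools of Workers as Sources

A random member of a large pool behaves like a source with the pool's average type, a view also taken in [16]. That average can be measured by testing a small fraction of the pool. Set

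$$\epsilon=1/n,\qquad G=n^{21},\qquad\eta=n^{-22},\qquad J=\lfloor M/G\rfloor .$$

Let $\mathcal G\subset\mathcal Z$ be an $\epsilon$-net that contains $0$ and has at most $Cn^2$ points. Let $P=K|\mathcal G|\le Cn^3$.

Suppose each worker $j$ has been given a category $k_j$. Suppose also that the workers are partitioned into at most $P$ pools, each within one category. Pool $b$ has size $M_b$ and unknown average type $\bar z_b$. Algorithm 1 carries out one time step, with a parameter $c'\in[c,\bar c]$.

**Algorithm 1: STEP($c'$)**

1. Retire every pool with $M_b<\epsilon M/P$. In each other pool, recommend gold tasks to $\lceil\epsilon M_b\rceil$ random members.
2. Let $\tilde z_b=(\tilde q_b,\tilde q_b\vartheta_b)$ be a point of $\mathcal Z$ with $\vartheta_b\in\Lambda$ that is nearest to these members' average score, defined below. Retire the pool if $|\tilde q_b\vartheta_b|<\epsilon$. The remaining pools are *active*.
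3. Split the unused members of each active pool uniformly at random into $J$ ordered queues of equal length $g_b$, leaving fewer than $J$ over. *Team* $i$ consists of the $i$-th queue of every active pool.
4. In each category with an active pool, apply Lemma 4 with parameter $c'$, skills $|\vartheta_b|$ and supplies $(1-\epsilon)g_b\tilde q_b$. Each team processes $\lfloor h\rfloor$ new tasks with this rule, one after another, updating states with the nominal skills $|\vartheta_b|$.
5. To ask source $b$, the team offers the task to successive members of queue $b$ until one accepts, and negates the answer if $\vartheta_b<0$. If the queue runs out, the team *aborts*: it leaves the current task undelivered and starts no others.
6. Recommend a gold task from his category to every worker who has not yet had a recommendation.

The *score* $Z_j$ of worker $j$ is $(0,0)$ if he rejects, and $(1,yX)$ if he answers $y$ to a gold task with label $X$. When $c'>c^*$, an ordinary answer also receives a score. It is $(1,\operatorname{sign}(\vartheta_b)Y)$ with $Y$ from (9) if the task is delivered, and $(1,0)$ otherwise.

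**Lemma 5.** *Under (1), STEP($c'$) has the following properties.*

*(a) Its expected reward is at least $\sum_kF_{c'}\big(\sum_{b\text{ in }k}M_b\delta_{\bar z_b}\big)-C\epsilon M$.*

*(b) If $c'>c^*$, then $\|Z_j\|\le C$ and $\|\mathbb EZ_j-z_{jk_j}\|\le C\epsilon$ for every $j$.*

*(c) If $q_{jk_j}\theta_{jk_j}\ge2\epsilon$ for every $j$, the expected number of gold tasks is at most $C\epsilon M$.*

*Proof.* A worker of type $(q,r)$ rejects, answers correctly or answers wrongly with probabilities $1-q$, $(q+r)/2$ and $(q-r)/2$. We call this his *outcome* and draw it in advance. Its law is affine in the type. A gold score has mean equal to the type.

*Calibration.* Let $z_b^\circ$ be the average type of the members not sampled in line 1. The sample has size at least $\epsilon^2M/P\ge n^{48}/C$. Both its average score and $z^\circ_b$ have mean $\bar z_b$ and coordinate variances at most $Cn^{-48}$. By Chebyshev's inequality and a union bound, with probability at least $1-C\epsilon$,

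$$\|\tilde z_b-z_b^\circ\|\le3\eta\quad\text{for every sampled pool.}$$

The complementary event affects each claim only by the permitted error. We condition on a calibration for which these inequalities hold. Note also that $\|z^\circ_b-\bar z_b\|\le C\epsilon$.

*An ideal team.* Consider a team with infinite queues, in which queue $b$ has independent outcomes of type $\tilde z_b$. Its tasks are independent runs of the rules from Lemma 4.

Active pools have $\tilde q_b,|\vartheta_b|\ge\epsilon$. At any moment, the expected number of further offers for the current task is therefore at most $1/(\epsilon v_0)\le Cn^3$. Summing this bound over the offers made shows that the number of offers per task has second moment at most $Cn^6$.

Every task takes at least one answer, so a team has at most $\sum_bg_b\le2G$ tasks. Let $O_b$ be the total number of offers to queue $b$. Then

$$(1-\epsilon)g_b-Cn^3\le\mathbb EO_b\le(1-\epsilon)g_b,\qquad\operatorname{Var}O_b\le Cn^{27},$$

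while $\epsilon g_b\ge\epsilon^2G/(4P)\ge n^{16}/C$. It follows that

$$\mathbb P(O_b>g_b\text{ for some }b)\le C\epsilon^2,\qquad\mathbb E(g_b-O_b)^+\le C\epsilon g_b .\tag{10}$$

*Coupling.* A real team has at most $2G$ members, drawn without replacement from pools of size at least $n^{49}/C$. Drawing with replacement instead changes the law of its outcomes by at most $CG^2n^{-49}$ in total variation. Replacing each $z_b^\circ$ by $\tilde z_b$ changes it by at most a further $6G\eta$. Both errors are at most $C\epsilon$. By (10), a real team can be coupled to agree with an ideal one, without aborting, with probability at least $1-C\epsilon$.

*Part (a).* Rewards under $c$ are at least those under $c'$, and a team's reward is at most $4G$ in absolute value. By Lemma 4(a), each team earns in expectation at least

$$\sum_kF_{c'}\Big(\sum_{b\text{ active in }k}(1-\epsilon)g_b\delta_{\tilde z_b}\Big)-K-C\epsilon G .$$

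Sum this over the $J$ teams. Small pools, sampled members, leftover members and the factor $1-\epsilon$ remove total mass at most $C\epsilon M$. Replacing $\tilde z_b$ by $\bar z_b$ costs at most $C\epsilon M$. A pool retired in line 2 has $V_U(\bar z_b)\le C\epsilon$ by Lemma 1(a). This proves (a).

*Part (b).* Boundedness follows from Corollary 1. Whether $j$ is sampled, retired or left over is independent of his outcome, and in these cases his gold score is unbiased.

Otherwise, condition on his position in a team. The same coupling makes the other members' outcomes ideal, at a cost of $C\epsilon$. Now extend the queues indefinitely. This changes $Z_j$ only if $j$ accepts and the team aborts. Each of the two accepting outcomes has ideal probability at least $\epsilon(1-\bar\theta)/2$. Comparing with a fully ideal team and using (10), this event has probability at most $C\epsilon^{-1}\epsilon^2$.

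In the extended team, the history before $j$ is reached is independent of his outcome. If he is reached and accepts, Corollary 1 applies. If he is never reached, he gets a gold task. In both cases his expected score is exactly $z_{jk_j}$.

*Part (c).* Under the hypothesis, no pool is retired in line 2. Gold tasks go only to the at most $C\epsilon M$ workers outside the teams and to unused team members. The latter are bounded by (10) and the coupling. ∎

We use Lemma 5 as follows. Given estimates $\hat z_{jk}\in\mathcal G$ and an allocation $x$, draw $k_j$ from $(x_{jk})_k$ independently for each $j$. Pool the workers according to $(k_j,\hat z_{jk_j})$.

The expected total deviation of the pool sizes from their means is at most $\sqrt{PM}\le\epsilon M$. The distance between a pool's average type and its grid point is at most the average estimation error of its members. By the continuity properties of $F_c$, STEP($c'$) therefore earns in expectation at least

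$$\Phi(x;\hat z)-3\sum_{j,k}x_{jk}\|\hat z_{jk}-z_{jk}\|-(c'-c)M-C\epsilon M .\tag{11}$$

A platform that knows the types can round them to $\mathcal G$, use an optimal allocation and take $c'=c$ in every time step. By (11), it earns at least $n\Phi^*-CM$. This completes the proof of Lemma 2.

### 4.4 Consensus Recommendation Strategy

The Consensus Recommendation (CR) strategy solves an optimistic allocation problem, as in [21]. Its bonus is tuned to the horizon to avoid logarithmic factors, following the idea of [22]. Below the threshold, it occasionally fuses answers as if the penalty were just above the threshold. Define

$$\ell=\max\big\{1,\lceil(\kappa^2n/K)^{1/3}\rceil\big\},\qquad N=\lfloor n/\ell\rfloor,\qquad H=N/K,$$

$$c_1=\max\{c,\ c^*+(\bar c-c^*)/n\},\qquad\omega(0)=6,\qquad\omega(s)=H^{1/4}s^{-3/4}\ \ (s\ge1).$$

If $N<K$, CR recommends nothing. Otherwise it runs $N$ epochs of $\ell$ time steps and is idle in any remaining steps.

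**Algorithm 2: CR**

Set $s_{jk}=0$ and $\hat z_{jk}=0$ for all $j,k$. In each epoch:

1. Choose an allocation $x$ that maximizes $\Phi(x;\hat z)+\sum_{j,k}x_{jk}\,\omega(s_{jk})$.
2. Draw the categories $k_j$ and form pools as in Section 4.3.
3. Run STEP($c_1$) once, and then STEP($c$) $\ell-1$ times.
4. For each $j$, record his score from the first step under category $k_j$ and increase $s_{jk_j}$ by one. Let $\hat z_{jk_j}$ be a point of $\mathcal G$ nearest to the average of his recorded scores in that category.

**Theorem 4.** *Under (1), CR has regret at most $CM\psi$ on every instance. If also $q_{jk}\theta_{jk}\ge2/n$ for all $j,k$, its expected total number of gold tasks is at most $CM$.*

*Proof.* The second claim follows from Lemma 5(c). For the first, the choice of $\ell$ gives

$$\sqrt{Kn\ell}\le\psi,\qquad\kappa N\le\psi .\tag{12}$$

If $N<K$, the regret is at most $Mn\le M\sqrt{Kn\ell}$. So assume $H\ge1$.

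Fix $(j,k)$. Let $B_s$ be the sum of the first $s$ recorded scores, each centered by its conditional mean at the start of its time step. Extend the sequence with zero increments after the last record. Since categories are chosen before the scores are generated, $(B_s)$ is a martingale with bounded increments. The Doob and Burkholder inequalities give

$$\mathbb E\max_{s\le t}\|B_s\|^4\le Ct^2 .\tag{13}$$

Put $e_{jk}(s)=6\|B_s\|/s$ for $s\ge1$ and $e_{jk}(0)=6$. By Lemma 5(b) and the definition of $\hat z_{jk}$,

$$3\|\hat z_{jk}-z_{jk}\|\le e_{jk}(s_{jk})+C\epsilon .$$

Let $D_{jk}=\sup_s(e_{jk}(s)-\omega(s))^+$, and let $x^*$ attain $\Phi^*$. In each epoch, line 1 of Algorithm 2 gives

$$\begin{aligned}\Phi^*&\le\Phi(x^*;\hat z)+\sum_{j,k}x^*_{jk}\big(\omega(s_{jk})+D_{jk}\big)+C\epsilon M\\&\le\Phi(x;\hat z)+\sum_{j,k}x_{jk}\,\omega(s_{jk})+\sum_{j,k}x^*_{jk}D_{jk}+C\epsilon M .\end{aligned}$$

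Let $n_{jk}$ be the final value of $s_{jk}$, so that $\sum_kn_{jk}=N$. Combine the last display with (3) and (11), using $c_1-c\le\kappa+\epsilon$. The regret is at most

$$\ell\sum_j\mathbb E\Big[N\sum_kx^*_{jk}D_{jk}+\sum_k\sum_{s<n_{jk}}\big(\omega(s)+e_{jk}(s)\big)\Big]+M(\kappa N+\ell+C).\tag{14}$$

We show that the expectation is at most $C\sqrt{KN}$ for each $j$.

First, split the supremum defining $D_{jk}$ into ranges $2^i\le s<2^{i+1}$. Use $(e-\omega)^+\le e^4/\omega^3$ when $2^i\le H$, and $(e-\omega)^+\le e$ otherwise. By (13),

$$\mathbb ED_{jk}\le C\sum_{2^i\le H}H^{-3/4}2^{i/4}+C\sum_{2^i>H}2^{-i/2}\le CH^{-1/2}.$$

Since $x^*$ is deterministic, these terms contribute at most $CNH^{-1/2}=C\sqrt{KN}$.

Second, the terms with $s=0$ contribute at most $12K\le12\sqrt{KN}$. The remaining bonuses sum to at most

$$4H^{1/4}\sum_kn_{jk}^{1/4}\le4\sqrt{KN}.$$

Third, use $\mathbb Ee_{jk}(s)\le Cs^{-1/2}$ for $1\le s\le H$, and $e\le H^{-1/2}+H^{3/2}e^4$ for $s>H$. This gives

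$$\mathbb E\sum_k\sum_{1\le s<n_{jk}}e_{jk}(s)\le CK\sqrt H+NH^{-1/2}+CKH^{3/2}\sum_{s>H}s^{-2}\le C\sqrt{KN}.$$

Thus (14) is at most $CM(\ell\sqrt{KN}+\kappa N)$, which is at most $CM\psi$ by (12). This proves Theorem 4 and completes the proof of Theorem 1. ∎

### 4.5 Discussions

The threshold has a simple meaning. Two workers of skill $\bar\theta$ earn $2(\bar\theta-c)$ by answering separate tasks. They earn $\bar\theta-c(1+\bar\theta^2)/2$ by answering one task that is delivered only if they agree. These quantities are equal at $c=c^*$. Theorem 3 shows that this comparison between two identical workers controls every mixture of skills up to $\bar\theta$. As Table 1 shows, the transition occurs while a single answer from the best worker is still profitable.

**Table 1.** The threshold and the penalty at which a single answer stops being profitable.

| $\bar p$ | 0.7 | 0.8 | 0.9 | 0.95 |
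|---|---|---|---|---|
| $\lambda^*$ | 1.78 | 2.67 | 5.21 | 10.23 |
| $\bar p/(1-\bar p)$ | 2.33 | 4 | 9 | 19 |

By Theorem 1, the rate $\sqrt{Kn}$ holds at the threshold and persists exactly as long as $\kappa=O(\sqrt{K/n})$. Gold-based strategies are inefficient even somewhat below the threshold. A gold task forfeits a constant reward, whereas checking an answer through stricter fusion forfeits only $O(\kappa)$. This accounts for the factor $\kappa^{1/3}$ between Theorems 1 and 2.

Some polynomial crowd size is necessary. Fix $c\in(c^*,\bar\theta)$ and suppose that only one worker ever accepts tasks. His ordinary answers are then fair coins, so only gold tasks are informative. Apply Lemma 3 with skills $\bar\theta$ and $\bar\theta-\Delta$, where $\Delta=(\bar\theta-c)(K/n)^{1/3}/2$. This gives total regret of order at least $K^{1/3}n^{2/3}$, with a constant depending on $c$. A bound of order $M\sqrt{Kn}$ therefore requires $M$ to be of order at least $(n/K)^{1/6}$. We have not closed the gap between this requirement and (1).

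## 5 Conclusion

We determined the minimax regret of task recommendation with unobserved rewards, up to constant factors, for large crowds that answer binary tasks with independent symmetric errors. At and above an explicit error penalty, disagreement with delivered labels is enough to reach the classical MAB rate, which gold-based strategies cannot attain. Below it, the exponent $2/3$ is unavoidable, with a coefficient that vanishes as the cube root of the distance to the threshold.

The correct dependence on the crowd size remains open. Other directions are tasks with more than two labels, limited task supplies, and errors that are correlated through task difficulty. In the last case, agreement need no longer identify reliability.
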